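# IVON Bounces off the Edge of Stability: A Brownian Limit Law on Quadratics without Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational optimizer IVON learns a posterior precision and also uses it as a preconditioner. Ghosh et al. (2025) observed that its preconditioned sharpness stays below the usual threshold $2/\rho$, where $\rho$ is the learning rate, and proposed computing the lowered threshold. We ask whether the sharpness hovers at any threshold at all. We study full-batch IVON without momentum or weight decay on a positive definite quadratic in dimension $d$, as the Hessian averaging rate $\beta$ tends to zero. First, for every level up to and including $2/\rho$, with at most $d$ explicit exceptions, a vanishing fraction of steps have bounded precision and sharpness near that level. Second, suppose that a run reaches $2/\rho$ from the stable side, at a simple eigenvalue. On time scales between $\sqrt{\beta^{-1}\log(1/\beta)}$ and $1/\beta$ after this contact, the rescaled gap below $2/\rho$ converges, in finite-dimensional distributions, to the waiting time until the next zero of a Brownian motion. The gap is thus a squared Cauchy variable, and the loss spikes at the Brownian zeros. This law is the same for every temperature and every fixed number of posterior samples.

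## 1 Introduction

Variational learning fits a distribution over the weights of a network. The Improved Variational Online Newton method (IVON) of Shen et al. (2024) has made it competitive with Adam on large models. Ghosh et al. (2025) related this success to the Edge of Stability (EoS), the regime in which gradient descent with learning rate $\rho$ keeps the top Hessian eigenvalue near $2/\rho$ (Cohen et al., 2021). For a Gaussian posterior of fixed variance, they derived a descent condition in which $2/\rho$ is multiplied by a *Variational Factor* smaller than one.

Less is known when the variance is learned. In the experiments of Ghosh et al., the preconditioned sharpness of IVON stays below $2/\rho$, while that of Adam reaches it. They left the computation of IVON's threshold open, because the mean and the precision must be analyzed together. Later work on learned covariances also looks for a modified threshold (Marusic et al., 2026). A prior question seems not to have been asked: *when the posterior is learned from its own samples, does the sharpness hover at any level, and if not, what does it do?*

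We study this question for full-batch IVON without momentum or weight decay, on positive definite quadratics, in the limit of a small Hessian averaging rate $\beta$. Small rates are the practical choice: Shen et al. suggest $\beta=5\cdot10^{-5}$. Theorem 3.1 shows that, while the precision is bounded, the sharpness hovers neither at $2/\rho$ nor at any lower level, apart from at most $d$ values that do not depend on $\rho$. Theorem 3.2 gives the exact behavior after the first contact with the edge, assuming a stable initialization and a simple top eigenvalue at the contact. For $\sqrt{\beta^{-1}\log(1/\beta)}\ll L\ll1/\beta$, the sharpness $L$ steps later is asymptotically distributed as

$$\frac2\rho\,\bigl(1-a\beta L\,\mathsf C^2\bigr),$$

where $\mathsf C$ is a standard Cauchy variable and $a>0$ is explicit. The counterpart of the Variational Factor is therefore random and heavy-tailed, and it does not depend on the number of samples when that number is fixed.

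## 2 Theoretical Tools for a Learned Posterior

Let $\ell(\theta)=\frac12\theta^\top Q\theta$ with $Q\in\mathbb R^{d\times d}$ positive definite, and let $D$ be the diagonal part of $Q$. At step $n$, IVON holds the posterior $\mathcal N(m_n,\tau P_n^{-1})$, where $P_n=\operatorname{diag}(p_n)\succ0$ and $\tau>0$ is a temperature. It draws independent samples $\theta^1,\dots,\theta^{N_s}$ from this posterior and computes, elementwise,

$$
\begin{aligned}
\hat g&=\frac1{N_s}\sum_k\nabla\ell(\theta^k), &\hat h&=\frac1{N_s}\sum_k\nabla\ell(\theta^k)\,\frac{p_n(\theta^k-m_n)}\tau,\\
p_{n+1}&=(1-\beta)p_n+\beta\hat h+\frac{\beta^2}2\frac{(\hat h-p_n)^2}{p_n},\qquad &m_{n+1}&=m_n-\rho\,\frac{\hat g}{p_{n+1}}.
\end{aligned}\tag{1}
$$

This is Algorithm 1 of Shen et al. (2024) with $\beta=1-\beta_2$, and with momentum and weight decay set to zero. The vector $\hat h$ is Stein's unbiased estimate of the Hessian diagonal. The quadratic term, due to Lin et al. (2020), keeps the precision positive.

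### 2.1 The Adaptive Edge of Stability

Put $\xi=\log p$ and $A=A(\xi)=P^{-1/2}QP^{-1/2}$. The *preconditioned sharpness* is $\Lambda=\lambda_{\max}(A)$. With the precision frozen, the mean update is contracting exactly when $\Lambda<2/\rho$ (Cohen et al., 2022). We call $\{\Lambda=2/\rho\}$ the *edge*. The averaging in (1) pulls $P$ toward $D$, so it pulls a stable run toward the edge whenever $\lambda_{\max}(D^{-1}Q)>2/\rho$.

We normalize the gradient and the loss by

$$\nu=\frac\beta{\sqrt{N_s}},\qquad y=\frac\nu{\sqrt\tau}P^{-1/2}Qm,\qquad W=y^\top A^{-1}y=\frac{2\nu^2}\tau\,\ell(m).$$

A prime denotes the value after one step.

**Lemma 2.1.** *Write $\theta^k=m+\sqrt\tau P^{-1/2}z^k$ with $z^k\sim\mathcal N(0,I)$, and let $\chi(u)=1+u+u^2/2$. Set*

$$\zeta=\frac1{\sqrt{N_s}}\sum_kz^k,\qquad \eta_i=\frac1{N_s}\sum_k(Az^k)_iz_i^k-1,\qquad u_i=y_i\zeta_i+\beta\eta_i .$$

*With $U=\operatorname{diag}(\chi(u))^{-1/2}$ and $\hat y=y+\nu A\zeta$, one step of (1) gives*

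$$\xi'=\xi+\log\chi(u),\qquad y'=Uy-\rho UAU^2\hat y,\qquad W'=W-2\rho\,y^\top U^2\hat y+\rho^2\hat y^\top U^2AU^2\hat y .\tag{2}$$

*Proof.* Substituting $\theta^k$ gives $\beta(\hat h/p-1)=u$, so $p'=p\,\chi(u)$. It also gives $\nu\tau^{-1/2}P^{-1/2}\hat g=\hat y$. Hence $\nu\tau^{-1/2}m$ changes by $-\rho P^{-1/2}U^2\hat y$, and the last two formulas follow. ∎

Thus $(\xi,y)$ is a Markov chain whose transitions do not involve $\tau$.

## 3 Dynamics of IVON at the Edge

Our first result holds in every dimension and allows any number of eigenvalues to be at the edge together.

**Theorem 3.1 (No hovering).** *Consider (1) with fixed $Q\succ0$ and $\rho>0$. Let $\Lambda^\circ\in(0,2/\rho]$ be a number that is not an eigenvalue of $D^{-1}Q$. For every $M<\infty$,*

$$\lim_{\varepsilon\to0}\ \limsup_{\beta\to0}\ \sup\ \frac1{\bar n}\sum_{n<\bar n}\mathbb P\bigl(|\Lambda_n-\Lambda^\circ|\le\varepsilon,\ \|p_n\|_\infty\le M\bigr)=0,$$

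*where the supremum is over all horizons $\bar n\ge1/\beta$, all $N_s\ge1$, all $\tau>0$ and all initial states.*

The proof is in Appendix C. The excluded values include $\lambda_{\max}(D^{-1}Q)$, which is the sharpness at the optimal precision $P=D$.

To describe what happens instead, assume that

$$\Lambda_0<2/\rho<\lambda_{\max}(D^{-1}Q).\tag{3}$$

The averaged path $\bar P(s)=D+e^{-s}(P_0-D)$ then meets the edge for the first time at some $s_*>0$. Write $P_*=\bar P(s_*)$, let $A_*$ be the corresponding matrix $A$, and put $n_*=\lfloor s_*/\beta\rfloor$. For a Brownian motion $B$ started at zero, let

$$\mathcal R_t=\inf\{s>t:B_s=0\}-t$$

be the waiting time until its next zero.

**Theorem 3.2 (Brownian limit law).** *Fix $Q\succ0$, $\rho$, $\tau$, $m_0$ and $p_0$ satisfying (3). Suppose that $2/\rho$ is a simple eigenvalue of $A_*$, with unit eigenvector $v$. Then $a=1-\sum_iv_i^2(A_*)_{ii}$ is positive. Let $\beta\to0$, and let $L$ and $N_s$ depend on $\beta$ so that*

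$$\frac{\beta L^2}{\log(1/\beta)}\to\infty,\qquad N_s\,\beta L\to0.\tag{4}$$

*(i) The rescaled gap*

$$\mathcal G_t=\frac{1-\frac\rho2\Lambda_{n_*+\lfloor tL\rfloor}}{a\beta L},\qquad t>0,$$

*converges to $(\mathcal R_t)_{t>0}$ in finite-dimensional distributions. In particular, $\mathbb P(\mathcal G_t\le ht)\to\frac2\pi\arctan\sqrt h$ for every $h\ge0$.*

*(ii) For $0<s<t$, the rescaled largest loss*

$$\mathcal M_{s,t}=\max_{sL\le k\le tL}\frac{\ell(m_{n_*+k})}{N_s\tau\beta L^3}$$

*is bounded in probability. Moreover, with $\triangle$ denoting symmetric difference,*

$$\lim_{\delta\to0}\limsup_{\beta\to0}\ \mathbb P\bigl(\{\mathcal M_{s,t}>\delta\}\,\triangle\,\{\mathcal G_s<t-s\}\bigr)=0.$$

The proof is in Appendix D. The event $\{\mathcal R_s<t-s\}$ says that $B$ has a zero in $(s,t)$. Part (ii) therefore says that spikes of height of order $N_s\tau\beta L^3$ occur in exactly those intervals that contain a Brownian zero. The limiting probability of no such spike in $[s,t]$ is given by Lévy's arcsine law, $\frac2\pi\arcsin\sqrt{s/t}$.

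By the Perron–Frobenius theorem, the simplicity assumption holds whenever $Q$ has positive entries. If in addition $D=I$ and $p_0$ is a constant vector, then $a=1-2/(\rho\lambda_{\max}(Q))$.

### 3.1 Nature of the Feedback

We describe the mechanism informally; the proofs do not rely on this description.

For gradient descent and RMSProp, growing oscillations create a restoring drift in the sharpness (Damian et al., 2023; Cohen et al., 2025). In (2), the oscillation $y$ enters the precision mainly through $y_i\zeta_i$, which has mean zero. A spike therefore perturbs the precision with no preferred direction.

Measure time during a spike by the accumulated variance $\sum|y_n|^2$. In this clock the excess $\rho\Lambda-2$ is a Brownian motion. The loss changes at a rate proportional to that excess, so it is an integrated Brownian motion. The spike ends when the integral returns to zero, and at that moment the excess is negative. The run is thus left on the stable side.

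McKean (1963) showed that the speed of such a return has a tail of index $1/2$. The slow averaging then needs a time proportional to this rebound to bring the run back to the edge. Waiting times with tail index $1/2$ produce the zero set of Brownian motion.

### 3.2 Comparison with Lowered Thresholds

The thresholds of Ghosh et al. (2025) and Marusic et al. (2026) are conditions for descent in one step. At a given state, they approach the classical threshold as $N_s$ grows. For SGD, Liao et al. (2026) derive an equilibrium gap proportional to the noise variance, under stationarity and decorrelation assumptions.

The gap in Theorem 3.2 behaves differently. Within the range (4), more samples or a lower temperature change the scale of the loss spikes but not the limit law of the sharpness. Sampling is still essential: the VON update with exact expectations has $P_n=D+(1-\beta)^n(P_0-D)$, which passes straight through the edge.

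The gap also survives as $\beta\to0$. Fix $N_s$. Since the theorem holds along every sequence satisfying (4), a diagonal argument gives, for $h\ge0$,

$$\lim_{s\to0}\limsup_{\beta\to0}\Bigl|\,\mathbb P\Bigl(1-\tfrac\rho2\Lambda_{n_*+\lfloor s/\beta\rfloor}\le ash\Bigr)-\tfrac2\pi\arctan\sqrt h\,\Bigr|=0 .$$

## 4 Conclusion and Discussion

On a quadratic, the sampling noise in IVON's Hessian estimate is enough to push the sharpness back from the edge. In the slow-averaging limit, the result after a simple first contact is a random sawtooth with an explicit law. This offers a possible mechanism for the lower sharpness seen by Ghosh et al., although it does not account for the dependence on temperature that they found in networks.

The results have limits. Theorem 3.1 counts only steps with bounded precision, and it does not say on which side of the edge the run lies at late times. Theorem 3.2 concerns the window (4) after the first contact. We do not treat momentum, weight decay, minibatches or non-quadratic losses, and we report no experiments.

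---

# Supplementary Material

## A Related Works

**Variational learning.** Ghosh et al. (2025) prove a descent condition for a fixed posterior variance and study IVON experimentally. Marusic et al. (2026) prove descent conditions when a covariance factor is trained by gradient descent on the expected loss. Wu and Gardner (2024) and Guilmeau et al. (2026) give convergence guarantees for stochastic natural-gradient inference. Theorem 3.2 concerns a different regime, in which the mean update is unstable at the optimal precision.

**Adaptive methods at the edge.** Cohen et al. (2022) identified the adaptive edge empirically. Cohen et al. (2025) and Regis and Chewi (2026) model it by deterministic flows, and Fong and Yang (2026) prove restoring behavior toward it for Adam. Spikes are studied by Bai et al. (2025) for Adam and by Gess and Heydecker (2026) for SGD. We know of no earlier limit law for the sharpness or the spike times of IVON.

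**Integrated Brownian motion.** The return law is due to McKean (1963), and the rational kernel in (12) below is, up to a constant, the Green kernel behind his computation. Bertoin (2007, 2008) constructed integrated Brownian motion with a completely inelastic boundary, which is the continuum picture behind Section 3.1; see also Jacob (2009). Airy solutions of the associated equation are classical (Burkhardt, 1993). Step 2 of Appendix D is in the spirit of Pemantle (1990).

## B A Discrete Itô Formula

We write $\Delta$ for a one-step increment and $\mathbb E_n$ for conditional expectation given the first $n$ steps. The symbol $O_*(\alpha)$ denotes a random variable whose conditional $L^k$ norm is $O(\alpha)$ for every $k<\infty$.

Put $\alpha=|y|+\beta$. For all real $u$ we have $\chi(u)\ge\frac12$, $|\log\chi(u)-u|\le Cu^2$ and $|\chi(u)^{-1/2}-1|\le C|u|$. When $\xi$ lies in a compact set, the moments of $\zeta$ and $\eta$ are bounded uniformly in $N_s$. If also $|y|\le1$, then $u=O_*(\alpha)$, and (2) gives

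$$\Delta\xi=u+O_*(\alpha^2),\qquad y'=(I-\rho A)y-\rho\nu A^2\zeta+O_*(\alpha^2),\tag{5}$$

$$\Delta W=\rho\,y^\top(\rho A-2I)y+2\rho\nu\,y^\top(\rho A^2-A)\zeta+O_*(\alpha^3+\beta^2).\tag{6}$$

**Local coordinates.** Let $\Sigma\subset\{\xi:\Lambda\le2/\rho\}$ be a compact set on which $2/\rho$ has constant multiplicity $d_*\ge0$ as an eigenvalue of $A$. For $\xi_*\in\Sigma$, let $A_*=A(\xi_*)$, and let $\Pi$ be the orthogonal projection onto $\ker(\rho A_*-2I)$. For a scale $r>0$, define

$$L=\frac r\beta,\quad x=\frac{\xi_*-\xi}r,\quad w=\frac W{2\rho r^3},\quad \bar y=\frac{\Pi y}r,\quad y^\perp=y-\Pi y,\quad b_i=1-(A_*)_{ii}.$$

Consider a sequence of runs, each with its own $\beta,N_s,r,\xi_*\in\Sigma$ and deterministic initial state. Call it *admissible* if

$$r\to0,\qquad\beta/r^2\to0,\qquad|x_0|+w_0=O(1),\qquad|y_0^\perp|^2=o(r^3).$$

For $K\ge0$, let $\mathbb P^K$ be the law under which each $z^k$ is given conditional mean $Ky/(r\sqrt{N_s})$. The algorithm has law $\mathbb P^0=\mathbb P$.

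**Lemma B.1.** *Fix $K$ and $R$, and take an admissible sequence. Let $T\le RL$ be stopping times with $|x_n|,w_n\le R$ for $n<T$, and put $V_T=\sum_{n<T}|y_n|^2/r^2$. Under $\mathbb P^K$ the following hold.*

*(a) The increments of $(x,w)$ up to $T$ tend to zero uniformly in probability, and*

$$\mathbb EV_T=O(1),\qquad \mathbb E\sum_{n\le T}|y_n^\perp|^2=o(r^3),\qquad \mathbb E\sum_{n<T}w_n=o(L).$$

*(b) Let $F(t,x,w)$ and its derivatives up to order three be bounded on $\{t,w\ge0\}$, uniformly along the sequence. With $F_n=F(n/L,x_n,w_n)$,*

$$\mathbb E[F_T-F_0]=\mathbb E\sum_{n<T}\Bigl[\frac{\partial_tF+b\cdot\nabla_xF}L+\sum_i\bar y_{n,i}^2\Bigl(\tfrac12\partial_i^2F-K\partial_iF+x_{n,i}\,\partial_wF\Bigr)\Bigr]+o(1).\tag{7}$$

*Proof.* Before $T$ we have $|y|=O(r^{3/2})$. The mean $Ky/r$ of $\zeta$ is then $O(\sqrt r)$, so (5) and (6) remain valid. Put $\omega=|y|^2/r^2+1/L$. Each of $\alpha^2/r$, $\beta\alpha/r^2$, $\alpha^3/r^3$ and $\beta^2/r^3$ is $o(\omega)$, uniformly before $T$.

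**Step 1:** *The precision.* The definition of $u$ gives

$$\mathbb E_nu_i=Ky_i^2/r-\beta b_i+O(\beta r),\qquad \mathbb E_nu_iu_j=\delta_{ij}y_i^2+O(r|y|^2+\beta\alpha).$$

By (5),

$$\mathbb E_n\Delta x_i=\frac{b_i}L-K\frac{y_i^2}{r^2}+o(\omega),\quad \mathbb E_n\Delta x_i\Delta x_j=\delta_{ij}\frac{y_i^2}{r^2}+o(\omega),\quad \mathbb E_n|\Delta x|^3=o(\omega).\tag{8}$$

Take a smooth compactly supported function equal to $\sum_ie^{-x_i}$ on $\{|x|\le R+1\}$. By Taylor's formula, its expected increment is at least $c|y|^2/r^2-C/L$. Summing gives $\mathbb EV_T=O(1)$, and hence $\mathbb E\sum_{n<T}\omega_n=O(1)$.

**Step 2:** *The stable modes.* On the range of $I-\Pi$, the norm of $I-\rho A_*$ is at most some $\vartheta<1$, uniformly on $\Sigma$. By (5), $y'=(I-\rho A_*)y+O_*(r|y|+\beta)$. Therefore

$$\mathbb E_n|y'^\perp|^2\le\vartheta|y^\perp|^2+C(r^2|y|^2+\beta^2).$$

Summing gives $\mathbb E\sum_{n\le T}|y_n^\perp|^2\le C(|y_0^\perp|^2+r^4+\beta r)=o(r^3)$.

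**Step 3:** *The loss.* With $X=\operatorname{diag}(e^{rx/2})$ we have $A=XA_*X$. Thus

$$
\begin{aligned}
y^\top(\rho A-2I)y&=(Xy)^\top(\rho A_*-2I)(Xy)+2\sum_i(e^{rx_i}-1)y_i^2\\
&=2r\sum_ix_iy_i^2+O(|y^\perp|^2+r^2|y|^2).
\end{aligned}
$$

The term of (6) that is linear in $\zeta$ is $O_*(\beta|y|)$ and has mean $O(\beta|y|^2/r)$. Since $\beta=o(r^2)$, it follows that

$$\mathbb E_n\Delta w=\sum_i\frac{x_iy_i^2}{r^2}+O\Bigl(\frac{|y^\perp|^2}{r^3}\Bigr)+o(\omega),\qquad \mathbb E_n(\Delta w)^2=O\Bigl(\frac{|y^\perp|^2}{r^3}\Bigr)+o(\omega).\tag{9}$$

**Step 4:** *Summation.* We now have $\mathbb E\sum(|\Delta x|^3+|\Delta w|^2)=o(1)$, which bounds the increments. Also $\sum_{n<T}w_n\le CV_T/r$ and $1/r=o(L)$. This proves (a).

For (b), expand $F$ to second order in $x$ and to first order in $(t,w)$, and use (8) and (9). The mixed remainders sum to $o(1)$ by Cauchy–Schwarz. Finally, replacing $y_i^2/r^2$ by $\bar y_i^2$ costs at most $C\,\mathbb E\sum|y||y^\perp|/r^2=o(1)$. ∎

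By (a), $\mathbb EV_T=\mathbb E\sum_{n<T}|\bar y_n|^2+o(1)$. We use two conventions below.

- An unbounded test function is first multiplied by a cutoff that equals one on the box of size $R+1$. By (a), this changes $F_T$ only with probability $o(1)$.
- We sometimes restart the chain from a random state that is admissible in probability. Statements about probabilities transfer to this case by the Markov property, Skorokhod representation along subsequences, and bounded convergence or Fatou's lemma.

## C Proof of Theorem 3.1

We first show that large gradients are rare.

**Lemma C.1.** *Let $\mathcal C\subset\mathbb R^d$ be compact and $\delta>0$. For small $\beta$ and all $\bar n\ge1/\beta$,*

$$\frac1{\bar n}\sum_{n<\bar n}\mathbb P(\xi_n\in\mathcal C,\ \|y_n\|_\infty\ge\delta)\le C\sqrt\beta,$$

*uniformly in $N_s$ and in the initial state.*

*Proof.* Fix $i$. Changing the signs of $z_i^1,\dots,z_i^{N_s}$ preserves the law of the samples. It replaces $u_i=u_++u_-$ by $u_+-u_-$, where

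$$u_+=\beta\Bigl(\frac{A_{ii}}{N_s}\sum_k(z_i^k)^2-1\Bigr)\ge-\beta.$$

A direct expansion gives

$$\chi(u_++u_-)\,\chi(u_+-u_-)=(1+u_+)^2+\tfrac14\bigl(u_-^2-2u_+-u_+^2\bigr)^2.\tag{10}$$

Let $I_n=\min\{\log\chi(u_i),1\}\in[-\log2,1]$. Its two paired values sum to at least the minimum of $1-\log2$ and the logarithm of (10). Hence $\mathbb E_nI_n\ge-2\beta$ at every state.

On the event $\mathcal B_n=\{\xi_n\in\mathcal C,\ |y_{n,i}|\ge\delta\}$ we have $u_+=O_*(\beta)$ and $u_-=y_i\zeta_i+O_*(\beta)$. There (10) gives $\mathbb E_nI_n\ge c(\delta)>0$ for small $\beta$. Since $\Delta\xi_i\ge I_n$, Taylor's formula yields

$$\mathbb E_n\,\Delta\arctan(\sqrt\beta\,\xi_i)\ge c\sqrt\beta\,\mathbf 1_{\mathcal B_n}-3\beta .$$

Summing gives $c\sqrt\beta\sum_{n<\bar n}\mathbb P(\mathcal B_n)\le\pi+3\beta\bar n$. A union bound over $i$ finishes the proof. ∎

*Proof of Theorem 3.1.* Take any sequence of runs with $\beta\to0$ and $\bar n\ge1/\beta$. Let $\mu$ be a vague subsequential limit of

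$$\mu_\beta=\frac1{\bar n}\sum_{n<\bar n}\operatorname{Law}(\xi_n).$$

Since $Q_{ii}/p_i\le\Lambda$, the sets in the theorem are compact in the variable $\xi$. It therefore suffices to prove $\mu\{\Lambda=\Lambda^\circ\}=0$. The idea is that mass on a piece of this level set would force comparable mass in a shell of size $r$ around that piece, for every small $r$.

**Step 1:** *Splitting the level set.* Let $\phi_0(\xi)=\det(\Lambda^\circ P-Q)$, and let $\phi_{j+1}$ be the derivative of $\phi_j$ along the flow $\dot P=D-P$. Along any flow line, $\phi_0$ is a polynomial in $e^{-s}$ of degree at most $d$. Its constant term $\det(\Lambda^\circ D-Q)$ is nonzero. Hence each point $\xi_*$ of the level set has a smallest $j<d$ with $\phi_j(\xi_*)=0\ne\phi_{j+1}(\xi_*)$. Define the linear map

$$J(c)=\bigl(\Pi\operatorname{diag}(c)\Pi,\ \nabla\phi_j(\xi_*)\cdot c\bigr),\qquad c\in\mathbb R^d .$$

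The values of $j$, $d_*$ and $\operatorname{rank}J$ divide the level set into finitely many Borel sets. By inner regularity, it suffices to prove $\mu(\Sigma)=0$ for a compact subset $\Sigma$ of one of them.

Let $\Gamma$ be the orthogonal projection onto $(\ker J)^\perp$. On $\Sigma$ the map $J$ is continuous and has constant rank, so $|J(c)|\asymp|\Gamma c|$ uniformly. Since $\nabla\phi_j\cdot b=-\phi_{j+1}$, the norm $|\Gamma b|$ is bounded below on $\Sigma$. With eigenvalues listed in decreasing order, put

$$\Psi(\xi)=|\phi_j(\xi)|+\sum_{i\le d_*}|\lambda_i(A(\xi))-2/\rho| .$$

First-order perturbation theory for $A=XA_*X$ shows that, for bounded $x$,

$$cr|\Gamma x|-O(r^2)\le\Psi(\xi_*-rx)\le Cr|\Gamma x|+O(r^2).\tag{11}$$

The vector $\bar y^2=(\bar y_i^2)_i$ is orthogonal to $\ker J$, so $\Gamma\bar y^2=\bar y^2$. For $\bar y\ne0$ this gives $\Gamma_{ii}\ge\bar y_i^4/\sum_k\bar y_k^4$. By Chebyshev's sum inequality,

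$$\sum_i\Gamma_{ii}\bar y_i^2\ge|\bar y|^2/d .$$

In Steps 2 and 3 we consider an admissible sequence with $x_0,w_0\to0$. The constants do not depend on the sequence.

**Step 2:** *The run reaches distance $r$.* Let $T$ be the first time at which $|\Gamma x|\ge1$, or $|x|>R$, or $w>R^2$, or $n=\lfloor RL\rfloor$. Apply (7) with $K=0$ to four functions in turn. Up to $o(1)$ terms, and with $C$ independent of $R$:

- $F=\Gamma b\cdot x$ gives $\mathbb ET/L\le C$.
- $F=|\Gamma x|^2$ then gives $\mathbb EV_T\le C$.
- $F=\sqrt{1+|x|^2}$ gives $\mathbb P(|x_T|>R)\le C/R$.
- $F=w$ gives $\mathbb P(w_T>R^2)\le C/R$.

Fix $R$ large. With probability at least $\frac12-o(1)$, the state at time $T$ satisfies $1\le|\Gamma x|\le2$, $|x|\le R$ and $w\le R^2$. By Lemma B.1(a) it is admissible in probability. We restart from such a state and call it $(x_0,w_0)$.

**Step 3:** *With positive probability, the run stays at that distance.* Let $K\ge1$ and $t_0\in(0,1]$, and put

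$$H=|\Gamma x|^2+2Kw,\qquad\Theta=\Bigl(\log\frac{1+H}{1+H_0}\Bigr)^2+|(I-\Gamma)(x-x_0)|^2 .$$

Because $\Gamma\bar y^2=\bar y^2$, the operator $\sum_i\bar y_i^2(-K\partial_i+x_i\partial_w)$ annihilates $H$ and $(I-\Gamma)x$. It therefore annihilates $\Theta$.

Let $T$ be the first time at which $\Theta>1/16$ or $n=\lfloor t_0L\rfloor$. Since $1\le H_0\le CK$, before $T$ we have $\frac12\le H\le CK$ and $|x|\le C\sqrt K$. In this region the first two $x$-derivatives of $\Theta$ are bounded independently of $K$. Apply (7) under $\mathbb P^K$, first to $\sum_ix_i$ and then to $\Theta$. This gives

$$\mathbb E^KV_T\le CK^{-1/2}+o(1),\qquad \mathbb P^K(\Theta_T>1/16)\le C(t_0+K^{-1/2})+o(1).$$

Fix $K$ large and $t_0$ small so that the last probability is eventually at most $1/4$. Let $\mathcal A$ be the event that $T=\lfloor t_0L\rfloor$ and that $w_n\le1/(8K)$ for at least half of the steps $n<T$. By Lemma B.1(a), $\mathbb P^K(\mathcal A)\ge\frac12$ eventually.

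Up to time $T$, the relative entropy of $\mathbb P^K$ with respect to $\mathbb P$ is $\frac12K^2\,\mathbb E^KV_T\le C$. By the data-processing inequality, it is also at least $\mathbb P^K(\mathcal A)\log(1/\mathbb P(\mathcal A))-\log2$. Hence $\mathbb P(\mathcal A)\ge c>0$.

At each step counted in $\mathcal A$ we have $|\Gamma x|^2=H-2Kw\ge\frac14$. By (11), these steps satisfy $\Psi\asymp r$.

**Step 4:** *Counting visits.* Steps 2 and 3 apply to every admissible sequence with $x_0,w_0\to0$. So there are $C$ and $\delta>0$ with the following property. Whenever $\xi_*\in\Sigma$ and $r,\ \beta/r^2,\ |x_0|,\ w_0\le\delta$,

$$\mathbb E\,\#\{n\le CL:\xi_n\in\mathcal O_r\}\ge L/C,\qquad\text{where}\quad \mathcal O_r=\{\operatorname{dist}(\cdot,\Sigma)\le1,\ r/C\le\Psi\le Cr\}.$$

Fix a small $r$ and return to the runs that define $\mu$. By Lemma C.1, an expected fraction at least $\mu(\Sigma)-o(1)$ of the steps $n<\bar n$ are starting states of this kind. Sum the last bound over these steps. Each visit to $\mathcal O_r$ is counted at most $CL+1$ times, so

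$$\bar n\,(\mu(\Sigma)-o(1))\,L/C\le(CL+1)\bigl(\bar n\,\mu_\beta(\mathcal O_r)+CL\bigr).$$

The set $\mathcal O_r$ is compact and $L/\bar n\le r$. Therefore $\mu(\Sigma)\le C^2(\mu(\mathcal O_r)+Cr)$. Finally, $\mathcal O_r\subset\{0<\Psi\le Cr\}$, and the latter sets decrease to the empty set as $r\to0$. Thus $\mu(\Sigma)=0$. ∎

## D Proof of Theorem 3.2

The process $\mathcal R$ is Markov. Started from $h\ge0$, it decreases at unit speed for time $h$ and then continues as a copy started from zero. The next lemma identifies its discounted occupation measure.

**Lemma D.1.** *Let $f_c(k)=1/(k^2-ck+c^2)$, and fix $\lambda>0$ and $h\ge0$. Suppose that a finite measure $\varpi$ on $[0,\infty)$ satisfies*

$$\int(\lambda f_c+f_c')\,d\varpi=f_c(h)\qquad\text{for all }c>0.$$

*Then $\varpi=\int_0^\infty e^{-\lambda t}\,\mathbb P_h(\mathcal R_t\in\cdot)\,dt$. In particular, $\varpi$ has mass $1/\lambda$.*

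*Proof.* On $\mathbb C\setminus(-\infty,0]$ define the holomorphic function

$$S(z)=\int\Bigl(\frac\lambda{k+z}-\frac1{(k+z)^2}\Bigr)\varpi(dk)-\frac1{h+z}.$$

For $z=ce^{2\pi i/3}$ we have $\operatorname{Im}(k+z)^{-1}=-(\operatorname{Im}z)f_c(k)$. So $S$ is real on the ray $\arg z=2\pi/3$, as well as on the positive axis. In the sector between these rays, $|k+z|\ge|z|/2$.

By Schwarz reflection, $z\mapsto S(z^{2/3})$ extends from the upper half-plane to a holomorphic function on $\mathbb C\setminus\{0\}$. It is bounded by $C(|z|^{-2/3}+|z|^{-4/3})$, so its Laurent series is a multiple of $1/z$. Hence $S(z)$ is a multiple of $z^{-3/2}$.

Let $\hat\varpi$ be the Laplace transform of $\varpi$. For $z>0$,

$$S(z)=\int_0^\infty e^{-sz}\bigl[(\lambda-s)\hat\varpi(s)-e^{-sh}\bigr]ds.$$

The bracket is therefore a multiple of $\sqrt s$. Its value at $s=\lambda$ fixes the multiple, and we obtain

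$$\hat\varpi(s)=\frac{e^{-sh}-e^{-\lambda h}}{\lambda-s}+\frac{e^{-\lambda h}}{\sqrt\lambda\,(\sqrt\lambda+\sqrt s)}.$$

The first term is $\int_0^he^{-\lambda t}e^{-s(h-t)}dt$. For the second, recall that $\mathbb E_0e^{-s\mathcal R_t}=\mathbb Ee^{-\sqrt{2s}|B_t|}$. At an independent exponential time of rate $\lambda$, the variable $|B|$ is exponential with rate $\sqrt{2\lambda}$. So the second term is $e^{-\lambda h}\int_0^\infty e^{-\lambda t}\,\mathbb E_0e^{-s\mathcal R_t}dt$, as required. ∎

*Proof of Theorem 3.2.* We use Appendix B with $\xi_*=\log p_*$, $r=\beta L$ and $K=0$. Condition (4) reads $\beta\log(1/\beta)=o(r^2)$ and $N_sr\to0$. Put

$$g=\sum_iv_i^2x_i,\qquad G=-g/a,\qquad\kappa=\tfrac12\sum_iv_i^6 .$$

For bounded $x$, first-order perturbation theory gives $\rho\Lambda-2=2rg+O(r^2)$. Thus $G$ is the rescaled gap up to $o(1)$. The loss is $\ell(m)=\rho N_s\tau\beta L^3\,w$. Since $\bar y$ is a multiple of $v$, for a function of $(t,g,w)$ the summand in (7) becomes

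$$\frac{\partial_tF+a\,\partial_gF}L+|\bar y|^2\bigl(\kappa\,\partial_g^2F+g\,\partial_wF\bigr).$$

We say that a sequence of states is *at rest with gap $h\ge0$* if $x$ is bounded, $G\to h$ and $w\to0$. Such a sequence is admissible.

**Step 1:** *The run arrives at rest with gap zero.* Let $\tilde v=P_*^{-1/2}v$. The function $\tilde v^\top(\bar P(s)-\rho Q/2)\tilde v$ is affine in $e^{-s}$, positive at $s=0$ and zero at $s_*$. Its derivative at $s_*$ equals $-a$, so $a>0$. The derivative of $\log\Lambda$ along $\bar P$ at $s_*$ is $a$. It follows that

$$2-\rho\Lambda(\bar P(s))\ge c(s_*-s)\qquad\text{on }[0,s_*].$$

Choose $r_1$ with $\beta\log(1/\beta)\ll r_1^2\ll r^2$. Put $n_1=\lfloor(s_*-r_1)/\beta\rfloor$ and $\delta_n=s_*-n\beta$. Let $T$ be the first time at which $\|P_n-\bar P(n\beta)\|+|y_n|>\theta r_1$ or $n=n_1$. If the constant $\theta>0$ is small, (6) gives

$$\mathbb E_nW_{n+1}\le(1-c\delta_n)W_n+C\beta^2\qquad(n<T).$$

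We have $W_0=O(\beta^2)$, and $\delta_n$ decreases. By induction, $\mathbb E[W_n;\,n\le T]\le C'\beta^2/\delta_n$. Also $|y|^2\le\Lambda W$, and $\Lambda$ at most doubles in one step. Therefore

$$\mathbb E\sum_{n\le T}\alpha_n^2\le C\beta\log(1/\beta)=o(r_1^2).$$

Before $T$ we have $\mathbb E_n\Delta P=\beta(D-P)+O(\alpha^2)$ and $\mathbb E_n\|\Delta P\|^2=O(\alpha^2)$. The inequalities of Doob and Gronwall now give

$$\max_{n\le T}\bigl(\|P_n-\bar P(n\beta)\|+|y_n|\bigr)=o(r_1)\quad\text{in probability}.$$

So $T=n_1$ with probability tending to one. At that step $x=O(r_1/r)$ and $w=O(\beta^2/(r_1r^3))$ in probability, and both tend to zero. Moreover, $n_*-n_1=o(L)$.

From now on we reset the clock and consider any run that starts at rest with gap $h\ge0$. Let $T_R$ be the first time at which $|g|>R$, or $w>R$, or $|x|>R^2$, or $n=\lfloor RL\rfloor$.

**Step 2:** *Little time is spent above the edge.* We claim that, for fixed $R$ and $\delta>0$,

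$$\mathbb E\,\#\{n<T_R:g_n\ge2\delta\}=o(L).$$

Let $v(\xi)$ be a smooth unit top eigenvector near $\xi_*$, extended to a bounded Lipschitz function on $\mathbb R^d$. For a small constant $\theta>0$, put

$$Z=\frac{\theta\sqrt r}\nu\,v(\xi)^\top y,\qquad\gamma=\rho\Lambda-2,\qquad\varsigma=\theta\rho\Lambda^2\sqrt r .$$

By (5),

$$-Z'=(1+\gamma)Z+\varsigma\,v(\xi)^\top\zeta+O_*(\sqrt r\,\alpha^2/\nu),$$

where $v(\xi)^\top\zeta$ is conditionally standard normal.

Let $\psi(Z)=\log(1+Z^2)$ and $\vartheta=Z^2/(1+Z^2)$. The function $\psi$ is even, has bounded derivatives, and satisfies $\psi''/2=(1-\vartheta)(1-2\vartheta)\ge1-3\vartheta$. Uniformly in $Z$,

$$\psi((1+\gamma)Z)=\psi(Z)+2\gamma\vartheta+O(\gamma^2),\qquad\psi''((1+\gamma)Z)=\psi''(Z)+O(|\gamma|).$$

Hence, before $T_R$,

$$\mathbb E_n\Delta\psi\ge2\gamma\vartheta+\varsigma^2(1-3\vartheta)-Cr^{3/2}-C\sqrt r\,\alpha^2/\nu .$$

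Choose $\theta$ so that $3\varsigma^2\le2\delta r$. When $g\ge\delta$ we have $\gamma\ge\delta r$, and the right side is at least $cr-C\sqrt r\,\alpha^2/\nu$.

Consider the intervals before $T_R$ that open when $g\ge2\delta$ and close when $g<\delta$. On each completed interval, $g$ falls by at least $\delta$. By (8), $\mathbb E\sum_{n<T_R}|\mathbb E_n\Delta g|=O(1)$ and $\mathbb E|g_{T_R}|=O(1)$. Summing $\Delta g$ over the intervals therefore shows that their expected number is $O(1)$.

Since $\nu\ge\beta^2$, we have $0\le\psi\le C\log(1/\beta)$ before $T_R$. By Jensen's inequality the same upper bound holds in expectation at $T_R$. Now sum $\Delta\psi$ over the intervals and use $\mathbb E\sum_{n<T_R}\alpha_n^2=O(r^2)$. This gives

$$\frac1L\,\mathbb E\,\#\{n<T_R:g_n\ge2\delta\}\le\frac C{rL}\Bigl(\log\frac1\beta+\frac{r^{5/2}}\nu\Bigr)=C\Bigl(\frac{\beta\log(1/\beta)}{r^2}+\sqrt{N_sr}\Bigr)\to0 .$$

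**Step 3:** *Test functions that spikes preserve on average.* Let $\operatorname{Ai}$ be the Airy function. For $c>0$, define

$$\Phi_c(g,w)=\int_0^\infty s\operatorname{Ai}(acs)\operatorname{Ai}(gs)\,e^{-\kappa s^3w}\,ds,\qquad w\ge0 .$$

The factor $\operatorname{Ai}(acs)$ decays faster than exponentially. The function $\operatorname{Ai}$ is bounded, tends to zero at $\pm\infty$, and has derivatives of at most polynomial growth. So $\Phi_c$ is bounded, is smooth up to $w=0$, and tends to zero as $|g|+w\to\infty$. The equation $\operatorname{Ai}''(s)=s\operatorname{Ai}(s)$ gives

$$\kappa\,\partial_g^2\Phi_c+g\,\partial_w\Phi_c=0 .$$

For $\varphi_1(s)=\operatorname{Ai}(acs)$ and $\varphi_2(s)=\operatorname{Ai}(gs)$, the same equation gives $(\varphi_1'\varphi_2-\varphi_1\varphi_2')'=(a^3c^3-g^3)\,s\,\varphi_1\varphi_2$. Integrating with $g=-ak$ and $k\ge0$, we find

$$\Phi_c(-ak,0)=\frac{-\operatorname{Ai}(0)\operatorname{Ai}'(0)}{a^2}\,f_c(k),\tag{12}$$

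and the constant is nonzero.

**Step 4:** *The discounted occupation measure.* Put

$$\varpi_R^\beta=\frac1L\,\mathbb E\sum_{n<T_R}e^{-\lambda n/L}\,\delta_{(G_n,w_n)} .$$

Pass to a subsequence along which $\varpi_R^\beta$ converges weakly to some $\varpi_R$ for every large integer $R$. By Step 2 and Lemma B.1(a), $\varpi_R$ is carried by $[0,\infty)\times\{0\}$. As $R\to\infty$, these measures increase to a measure $\varpi$ of mass at most $1/\lambda$.

Formula (7) with $F=g^2$ gives $\mathbb EV_{T_R}\le CR^2+o(1)$. With $F=|x-x_0-tb|^2$ it then gives

$$\mathbb P(|x_{T_R}|>R^2)\le C/R^2+o(1).$$

At each of the other three exits, $e^{-\lambda t}\Phi_c$ is uniformly small for large $R$. Apply (7) to $F=e^{-\lambda t}\Phi_c$, let $\beta\to0$, and then let $R\to\infty$. By (12), the result is

$$\int(\lambda f_c+f_c')\,d\varpi=f_c(h).$$

Lemma D.1 identifies $\varpi$, independently of the subsequence. Its mass is $1/\lambda$, so stopping loses no mass in the limit:

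$$\lim_{R\to\infty}\limsup_{\beta\to0}\mathbb P(T_R\le tL)=0\qquad\text{for every }t.\tag{13}$$

Consequently, for every bounded continuous $f$ and every $\lambda>0$,

$$\int_0^\infty e^{-\lambda t}\,\mathbb Ef(G_{\lfloor tL\rfloor},w_{\lfloor tL\rfloor})\,dt\to\int_0^\infty e^{-\lambda t}\,\mathbb E_hf(\mathcal R_t,0)\,dt.\tag{14}$$

**Step 5:** *Fixed times.* We first show that, if $n/L\to t<h$, then

$$\max_{k\le n}\bigl(|x_k-x_0-kb/L|+w_k\bigr)\to0\quad\text{in probability}.\tag{15}$$

Fix $\delta>0$. Let $T$ be the first $k$ at which $G<(h-t)/2$, or $w>\delta$, or $|x|$ exceeds a large constant, or $k=n$. Before $T$ the variable $g$ is negative and bounded away from zero. Formula (7) with $F=w$ then gives $\mathbb EV_T\to0$ and $w_T\to0$ in probability. By (8) and Doob's inequality, $x$ follows its drift up to $T$. So $T=n$ with probability tending to one, and (15) follows.

Now let $n/L\to t>0$ with $t\ne h$. For small $\delta$, let $s$ be independent of the run and uniform on $[t-2\delta,t-\delta]$. Exponentials span a dense subspace of $L^1(0,\infty)$. Therefore (14) implies that $(G,w)$ at step $\lfloor sL\rfloor$ converges in law to $(\mathcal R_s,0)$. By (13), $x$ is tight at that step.

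If the gap at that step exceeds $3\delta$, then (15) shows that $G$ changes by at most $2\delta+o(1)$ before step $n$, and that $w_n\to0$. The process $\mathcal R$ has the same property, and $\mathbb P_h(\mathcal R_s\le3\delta)\to0$ as $\delta\to0$. Hence

$$(G_n,w_n)\Rightarrow(\mathcal R_t,0),$$

and the run is again at rest.

For $t>0$, the law of $\mathcal R_t$ under $\mathbb P_0$ is that of $t\,\mathsf C^2$, which has no atoms. We may therefore restart at successive fixed times, since the excluded case $t=h$ has probability zero. Together with Step 1, this proves (i).

**Step 6:** *Spikes.* The boundedness of $\mathcal M_{s,t}$ follows from (13). At time $s$ the run is at rest with a gap $h$ distributed as $\mathcal R_s$, so $h\ne t-s$ almost surely. If $h>t-s$, then (15) gives $\mathcal M_{s,t}\to0$.

If $h<t-s$, then (15) and a diagonal argument show that, after $hL+o(L)$ steps, the run is at rest with gap zero. It remains to prove that, from such a state and for $n/L\to t'>0$,

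$$\lim_{\delta\to0}\limsup_{\beta\to0}\mathbb P\Bigl(\max_{k\le n}w_k\le\delta\Bigr)=0.\tag{16}$$

Let $g_-=\max\{-g,0\}$ and $F=g_-^4-12\kappa wg$. This function satisfies

$$\partial_gF\le0,\qquad \kappa\,\partial_g^2F+g\,\partial_wF=12\kappa(g_-^2-g^2)\le0.$$

Apply (7) up to the minimum of $n$, $T_R$ and the first time at which $w>\delta$. Markov's inequality then gives, for every $\theta>0$,

$$\mathbb P\Bigl(\max_{k\le n}w_k\le\delta,\ T_R>n,\ g_n\le-\theta\Bigr)\le\frac{12\kappa\delta R}{\theta^4}+o(1).$$

Let $\delta\to0$, and then let $R\to\infty$ and $\theta\to0$. By (13), Step 5 and the fact that $\mathcal R_{t'}>0$ almost surely, we obtain (16). This proves (ii). ∎
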